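\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\rmi}{\mathrm{i}}

\title{On the causal cone bound for barren plateaus:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A variational quantum algorithm is hard to train when the gradient of its cost function is exponentially small. For circuits built from local 2-designs, Uvarov and Biamonte bounded the variance of each partial derivative from below in terms of the causal cones of the Pauli terms of the cost. Here we give a short, self-contained proof of their theorem with the same constants. We bound the variance by the Hilbert--Schmidt norm of a commutator, and estimate that norm from the invariance of the Haar measure. No Weingarten formula, Clifford group, or Markov chain on Pauli strings is needed.
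\end{abstract}

\section{Introduction}

Variational quantum algorithms minimize the expected value of a Hamiltonian over the states prepared by a parametrized circuit. For sufficiently random circuits the derivatives of this cost are exponentially small in the number of qubits \cite{McClean}, while shallow circuits with local costs can avoid this problem \cite{Cerezo}. Uvarov and Biamonte \cite{UB} proved a lower bound that applies to every Hamiltonian and every layered circuit of local 2-designs. Their proof works on two copies of the register. It uses the Weingarten formula to turn each block into a mixing operator on doubled Pauli strings, and then follows these strings through the whole circuit.

Several related bounds have appeared since. Zhang, Liu and Zhang \cite{ZLZ} extend the same method to sets of paths in general circuits. Napp \cite{Napp} derives a random walk from the Weingarten formula and uses it to bound the norm of the full gradient. Job et al.\ \cite{Job} and Mele et al.\ \cite{Mele} estimate gradients by substituting random Clifford gates for the blocks, which rests on the 2-design property of the Clifford group. Letcher, Woerner and Zoufal \cite{LWZ} treat circuits of Clifford gates and Pauli rotations, and bound the largest of the derivative variances from below.

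In this note we prove the theorem of \cite{UB} without computing the second-moment operator of a block. The first layer makes the input a random product state, and this bounds the variance from below by a unitarily invariant norm. Every gate that precedes the differentiated one then drops out. For the later gates it is enough to follow a single number, which is controlled by symmetry.

The ingredients have precedents. The chain of overlapping blocks, with a loss of $3/4$ per layer, comes from \cite{UB}. Fefferman, Ghosh and Zhan \cite{FGZ} likewise multiply norm estimates along one path, in a study of scrambling. The orthogonality of Pauli terms under local randomness and the average over product states are standard \cite{HCP,Angrisani}. The number we follow is the influence of Montanaro and Osborne \cite{MO}, and its relation to commutators is familiar from operator spreading \cite{NVH}. Our contribution is the route through Lemma~\ref{lem:norm} below, which lets the theorem follow from these elementary facts.

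The rest of this section fixes notation and states the theorem. Section~\ref{sec:prelim} proves the one fact needed about a random block, Section~\ref{sec:proof} proves the theorem, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:depth}, which the proof does not use, gives a version of the bound that is independent of the depth.

\subsection{Basic definitions and notation}

\begin{definition}[Pauli strings]
A \emph{Pauli string} $P$ is a tensor product of matrices from $\{I,X,Y,Z\}$. Its \emph{support} is the set of qubits where the factor is not $I$, and $|P|$ is the size of the support. The string is \emph{nontrivial} if $|P|>0$.
\end{definition}

For an operator $A$ on $k$ qubits we write $\|A\|^2=2^{-k}\Tr A^\dagger A$. This norm is unitarily invariant, and the Pauli strings are an orthonormal basis for it.

\begin{definition}[Ansatz]
An \emph{ansatz} on $n$ qubits is a product $U=L_l\cdots L_1$ of $l$ \emph{layers}. Each layer is a tensor product of unitaries, called \emph{blocks}, whose supports partition the qubits.
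\end{definition}

\begin{definition}[Causal cone]
A \emph{chain} from a block in layer $t$ to a Pauli string $h$ is a sequence of blocks, one from each of the layers $t,\dots,l$, starting with the given block. Consecutive blocks must share a qubit, and the last must meet the support of $h$. The \emph{causal cone} $\hat C(h,U)$ consists of the blocks that have a chain to $h$, and $|\hat C(h,U)|$ is the number of qubits they cover.
\end{definition}

The blocks outside the cone are the ones that cancel in $U^\dagger hU$. In particular, $U^\dagger hU$ acts only on the qubits of the cone.

\subsection{Barren plateaus}

The cost function of a Hamiltonian $H$ is $E=\langle\mathbf 0|U^\dagger HU|\mathbf 0\rangle$. Suppose that the parameter $\theta$ occurs only in the block $G=G_Ae^{-\rmi\theta F}G_B$, which lies in layer $l_c$. Write $U=U_AU_B$ with $U_A=L_l\cdots L_{l_c+1}G_A$. Then $\partial_\theta E=\langle\mathbf 0|D(H)|\mathbf 0\rangle$, where
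\begin{equation}\label{eq:D}
D(H)=\partial_\theta(U^\dagger HU)=U_B^\dagger\,\rmi[F,U_A^\dagger HU_A]\,U_B .
\end{equation}
For random blocks, one speaks of a barren plateau when $\partial_\theta E$ has zero mean and a variance exponentially small in $n$. The value of $\theta$ may be fixed, or drawn independently of everything else.

We assume that $F$ is Hermitian, acts on the qubits of $G$, and satisfies $F^2=I$ and $\Tr F=0$. This includes all nontrivial Pauli strings, which are the generators treated in \cite[Proposition~3]{UB}. Some condition beyond $F^2=I$ is necessary, since $F=I$ gives a zero derivative.

\subsection{Statement of main results}

\begin{theorem}[Uvarov and Biamonte \cite{UB}]\label{thm:main}
Let $H=\sum_ic_ih_i$, with distinct Pauli strings $h_i$ and real $c_i$. Let $G$ act on $m$ qubits. Suppose that $G_A$, $G_B$ and the blocks other than $G$ are independent, that $G_A$ and $G_B$ are 2-designs on the qubits of $G$, and that each other block is a 2-design on its own qubits. Then
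\begin{equation}\label{eq:main}
\Var\partial_\theta E\ \ge\ \frac{2\cdot4^m}{4^m-1}\left(\frac34\right)^{l-l_c}\sum_{i:\ G\in\hat C(h_i,U)}c_i^2\,3^{-|\hat C(h_i,U)|}.
\end{equation}
\end{theorem}

The main step is the following inequality. Neither the input state nor $U_B$ occurs in the expectations on its right-hand side.

\begin{lemma}\label{lem:norm}
Under the same assumptions,
\begin{equation}\label{eq:norm}
\Var\partial_\theta E\ \ge\ \sum_ic_i^2\,3^{-|\hat C(h_i,U)|}\ \Ex\big\|[F,U_A^\dagger h_iU_A]\big\|^2 .
\end{equation}
\end{lemma}

\section{Preliminaries}\label{sec:prelim}

\subsection{Idea of the proof}

The last layer gives the terms of $H$ random signs, so their variances add. The first layer points each input qubit in a random direction, which costs at most a factor of $3$ per qubit of the cone. These two facts give Lemma~\ref{lem:norm}. The commutator in \eqref{eq:norm} measures how much of the evolved observable touches the qubits of $G$. On average, each block of a chain hands at least three quarters of the weight that touches it to the preceding block.

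\subsection{Unitary designs}\label{sec:designs}

A random unitary is a \emph{2-design} if every polynomial of degree $t\le2$ in its entries and degree $t$ in their conjugates, homogeneous in each, has the same mean as under the Haar measure. The quantities $\partial_\theta E$, $(\partial_\theta E)^2$ and the squared norms in \eqref{eq:norm} are such polynomials in each random unitary on which they depend. Replacing these unitaries one at a time, we may assume that all are Haar distributed. Their laws are then invariant under left and right multiplication by fixed unitaries.

All traceless Hermitian involutions on $m$ qubits are unitarily conjugate, because they have the same eigenvalues and multiplicities. Thus $F=TZ_qT^\dagger$ for a unitary $T$ and a qubit $q$ of $G$. Absorbing $T$ into $G_A$ and $T^\dagger$ into $G_B$, we may also assume $F=Z_q$.

\subsection{Influence of a set of qubits}

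\begin{definition}[Influence]
For $A=\sum_Pa_PP$ and a set of qubits $\cY$, let $W_\cY(A)$ be the sum of $|a_P|^2$ over the strings $P$ whose support meets $\cY$. Equivalently,
\begin{equation}\label{eq:W}
W_\cY(A)=\|A\|^2-\big\|2^{-|\cY|}\Tr_\cY A\big\|^2 .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:block}
Let $V$ be Haar distributed on a set $\cY$ of $k$ qubits. Fix a unitary $V'$ on the other qubits and an operator $A$, and put $A'=(V\otimes V')^\dagger A\,(V\otimes V')$. For every set $\cX$ that meets $\cY$ and every $q\in\cY$,
\begin{align}
\Ex\,W_\cX(A')&\ge\frac34\,W_\cY(A),\label{eq:step}\\
\Ex\,\|[Z_q,A']\|^2&=\frac{2\cdot4^k}{4^k-1}\,W_\cY(A).\label{eq:comm}
\end{align}
\end{proposition}

\begin{proof}
Expand $A'=\sum_\sigma\sigma\otimes A_\sigma$ over the Pauli strings $\sigma$ on $\cY$. Then
\[
A_\sigma=2^{-k}\,V'^\dagger\Tr_\cY\!\big[(V\sigma V^\dagger\otimes I)A\big]V',
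\qquad \sum_\sigma\|A_\sigma\|^2=\|A\|^2 .
\]
For $\sigma=I$ the unitary $V$ cancels, so \eqref{eq:W} gives $\sum_{\sigma\ne I}\|A_\sigma\|^2=W_\cY(A)$. The nontrivial $\sigma$ are unitarily conjugate, so $V\sigma V^\dagger$ has the same law for all of them. Hence
\[
\Ex\|A_\sigma\|^2=\frac{W_\cY(A)}{4^k-1}\qquad(\sigma\ne I).
\]
Fix a qubit of $\cX\cap\cY$. The $3\cdot4^{k-1}$ strings $\sigma$ that have $X$, $Y$ or $Z$ there each contribute $\|A_\sigma\|^2$ to $W_\cX(A')$, which proves \eqref{eq:step}. Next, $[Z_q,A']=2Z_q\sum\sigma\otimes A_\sigma$, summed over the $2\cdot4^{k-1}$ strings that have $X$ or $Y$ at $q$. This proves \eqref{eq:comm}.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Let $R$ and $S$ be fixed tensor products of single-qubit unitaries. The Haar unitaries of the last layer absorb $R$, and those of the first layer absorb $S$. If $G$ lies in one of these layers, $G_A$ or $G_B$ respectively does the absorbing. So the random functions $\theta\mapsto U$ and $\theta\mapsto RUS$ have the same law.

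Put $d_i=\langle\mathbf 0|D(h_i)|\mathbf 0\rangle$, so that $\partial_\theta E=\sum_ic_id_i$. Since $D(I)=0$, we may assume that every $h_i$ is nontrivial.

\subsection{Last layer}\label{sec:last}

If $R$ is a Pauli string, replacing $U$ by $RU$ changes the sign of $d_i$ when $R$ anticommutes with $h_i$, and otherwise leaves $d_i$ unchanged. Some $R$ anticommutes with $h_i$, so $\Ex\,d_i=0$. For $i\ne j$, some single-qubit Pauli matrix, at a qubit where $h_i$ and $h_j$ differ, anticommutes with exactly one of them. So $\Ex\,d_id_j=0$, and
\begin{equation}\label{eq:add}
\Var\partial_\theta E=\sum_ic_i^2\,\Ex\,d_i^2 .
\end{equation}

\subsection{First layer}\label{sec:first}

Replace $U$ by $US$, where the factors of $S$ are Haar distributed and independent of each other and of $U$. This replaces $|\mathbf 0\rangle$ by a product state $|\phi\rangle$ whose Bloch vectors are independent and uniform on the sphere. The coordinates of such a vector satisfy $\Ex\,r_a=0$ and $\Ex\,r_ar_b=\delta_{ab}/3$. Hence, for a Hermitian $A=\sum_Pa_PP$ that acts on at most $w$ qubits,
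\begin{equation}\label{eq:product}
\Ex_\phi\langle\phi|A|\phi\rangle^2=\sum_Pa_P^2\,3^{-|P|}\ \ge\ 3^{-w}\|A\|^2 .
\end{equation}
The operator $U^\dagger h_iU$ acts only on the qubits of the cone for every $\theta$, and therefore so does its derivative $D(h_i)$. By \eqref{eq:D} and unitary invariance, $\|D(h_i)\|=\|[F,U_A^\dagger h_iU_A]\|$. Apply \eqref{eq:product} to $A=D(h_i)$, average over $U$, and substitute into \eqref{eq:add}. This proves Lemma~\ref{lem:norm}.

\subsection{Chain from the commutator to the observable}\label{sec:chain}

Let $h$ be a term of $H$ whose cone contains $G$. Let $\cY_{l_c},\dots,\cY_l$ be the supports of the blocks in a chain from $G$ to $h$. Put $h^{(l)}=h$ and $h^{(t-1)}=L_t^\dagger h^{(t)}L_t$, so that $h^{(t)}$ depends only on the layers after the $t$-th. For $t>l_c$, condition on everything except the block of the chain in layer $t$. Then \eqref{eq:step} gives
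\[
\Ex\,W_{\cY_{t-1}}(h^{(t-1)})\ \ge\ \frac34\,\Ex\,W_{\cY_t}(h^{(t)}).
\]
We have $W_{\cY_l}(h)=1$ and $U_A^\dagger hU_A=G_A^\dagger h^{(l_c)}G_A$. So \eqref{eq:comm}, with $V=G_A$ and $V'=I$, gives
\[
\Ex\big\|[F,U_A^\dagger hU_A]\big\|^2=\frac{2\cdot4^m}{4^m-1}\,\Ex\,W_{\cY_{l_c}}(h^{(l_c)})\ \ge\ \frac{2\cdot4^m}{4^m-1}\left(\frac34\right)^{l-l_c}.
\]
Insert this into \eqref{eq:norm} and drop the other terms, which are nonnegative. This proves Theorem~\ref{thm:main}. \qed

\begin{remark}
For an arbitrary Hermitian generator $F=\sum_\sigma f_\sigma\sigma$ on the qubits of $G$, the bound \eqref{eq:main} holds with the extra factor $\sum_{\sigma\ne I}f_\sigma^2$. Indeed, once $e^{-\rmi\theta F}$ is absorbed into $G_B$, the last expression in \eqref{eq:D} is linear in $F$. For a Pauli string $R$ on these qubits, the substitution $(G_A,G_B)\mapsto(G_AR,RG_B)$ preserves the law and replaces $\sigma$ by $R\sigma R$. The contributions of distinct $\sigma$ are therefore uncorrelated, as in Section~\ref{sec:last}.
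\end{remark}

\section{Conclusions and future work}\label{sec:concl}

The bound of Uvarov and Biamonte follows from a sign flip, the second moments of a point on the sphere, and the conjugacy of nontrivial Pauli strings. These take the place of the Weingarten formula and of the three propositions on mixing operators in \cite{UB}. The analysis of the layers before $G$ reduces to the invariance of a norm.

The proof also needs less randomness than the theorem assumes. It averages only over the first layer, the last layer, $G_A$, $G_B$, and one chain for each term kept in \eqref{eq:main}. All other blocks may be arbitrary fixed unitaries. It would be useful to know how the constants change when the averaged blocks are only approximate designs, such as the two-qubit blocks tested numerically in \cite{UB}.

\appendix

\section{A bound independent of the depth}\label{app:depth}

\begin{proposition}
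Let $s_i$ be the number of single-qubit blocks of the first layer that belong to $\hat C(h_i,U)$. Under the assumptions of Theorem~\ref{thm:main},
\[
\Var\partial_\theta E\ \ge\ \frac{2\cdot4^m}{4^m-1}\sum_{i:\ G\in\hat C(h_i,U)}c_i^2\left(\frac34\right)^{s_i-m}3^{-|\hat C(h_i,U)|}.
\]
In particular, if the first layer has at most $m$ single-qubit blocks, the factor $(3/4)^{l-l_c}$ can be deleted from \eqref{eq:main}.
\end{proposition}

\begin{proof}
By \eqref{eq:add} it suffices to treat one term $h=h_i$ whose cone contains $G$. Put $w=|\hat C(h,U)|$.

In Section~\ref{sec:first}, take $S$ to be a product of independent Haar unitaries on the supports of the blocks of the first layer. It is absorbed as before. In a Haar state on $k$ qubits, the product of the expectation values of two distinct Pauli strings has mean zero, by the sign flip. The mean squares for the nontrivial strings are equal by conjugacy, and they sum to $2^k-1$ because the state is pure. Each is therefore $1/(2^k+1)$. This equals $\frac34\cdot\frac49$ for $k=1$. For $k\ge2$ it is at least $(4/9)^k$, since $(9/8)^k>5/4\ge1+2^{-k}$. Multiplying over the first-layer blocks of the cone, we obtain
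\begin{equation}\label{eq:app1}
\Ex\,d_i^2\ \ge\ (3/4)^{s_i}(4/9)^w\ \Ex\big\|[F,U_A^\dagger hU_A]\big\|^2 .
\end{equation}

List the blocks of the cone in the layers after $l_c$ in time order as $V_1,\dots,V_r$, and now let $\cY_j$ denote the support of $V_j$. Put $A_r=h$ and $A_{j-1}=V_j^\dagger A_jV_j$, so that $A_0=h^{(l_c)}$. Let $\cX_0$ be the support of $G$. Let $\cX_j=\cX_{j-1}\cup\cY_j$ if these two sets meet, and $\cX_j=\cX_{j-1}$ otherwise. Since there is a chain from $G$ to $h$, we have $W_{\cX_r}(A_r)=1$.

If $\cX_j=\cX_{j-1}$, then $V_j$ acts entirely inside or entirely outside this set, and $W_{\cX_{j-1}}(A_{j-1})=W_{\cX_j}(A_j)$ by \eqref{eq:W}. Otherwise write $A_j=B+B'$, where $B$ collects the strings whose support meets $\cX_{j-1}\setminus\cY_j$. Conjugation by $V_j$ respects this splitting, so \eqref{eq:step} gives
\begin{align*}
\Ex_{V_j}W_{\cX_{j-1}}(A_{j-1})&=\|B\|^2+\Ex_{V_j}W_{\cX_{j-1}}(V_j^\dagger B'V_j)\\
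&\ge\|B\|^2+\tfrac34W_{\cY_j}(B')\ \ge\ \tfrac34W_{\cX_j}(A_j).
\end{align*}
The sets $\cX_j$ start with $m$ qubits and stay within the cone, so the second case occurs at most $w-m$ times. By \eqref{eq:comm},
\[
\Ex\big\|[F,U_A^\dagger hU_A]\big\|^2\ \ge\ \frac{2\cdot4^m}{4^m-1}\left(\frac34\right)^{w-m}.
\]
Substituting into \eqref{eq:app1} and using $\frac49\cdot\frac34=\frac13$ completes the proof.
\end{proof}

\end{document}
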